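# Sharp generalization bounds for unfolded exit wave reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exit wave reconstruction recovers a complex electron wave from intensity images. For a phase retrieval model of this task, Atwi and Berkels unfolded $L$ proximal gradient steps into a network with a learned unitary $N\times N$ dictionary. They bounded its generalization error by $N(1+\sqrt K)\sqrt{L/m}$ for $K$ images and $m$ samples, and asked whether the growth in $L$ comes from their proof or from the model. We show that the answer depends on the regularizer. In general the error is $O(N\sqrt{L/m})$, with no factor $\sqrt K$. For the $\ell_1$-norm this rate is optimal in $N$, $L$ and $m$ simultaneously, at all depths from $C\log N$ to $e^{cN}$. For analytic regularizers and a constant step size, $\sqrt L$ can be replaced, up to logarithms, by $L^{3/8}$ with constants polynomial in the problem size. For semialgebraic analytic regularizers and a fixed problem size, it can be replaced by $L^{1/4}$.

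**Keywords:** phase retrieval; deep unfolding; generalization error; lower bounds; bit extraction; semialgebraic geometry.

## 1. Introduction

A transmission electron microscope records the intensity of an electron wave and loses its phase. Exit wave reconstruction restores the wave leaving the specimen from a series of such images. Approaches include maximum-likelihood methods [6] and variational methods [7]. Atwi and Berkels [1] reduced the variational model to phase retrieval and unfolded the proximal gradient algorithm into a network that learns a sparsifying dictionary. For recent empirical work on unrolled phase retrieval, see [20].

For linear measurements, unfolded networks admit generalization bounds that are logarithmic in the depth [4, 15]; see the survey [5]. In the nonlinear model, perturbations of the dictionary may grow exponentially, and the same method gives
$$\mathcal L(h)-\hat{\mathcal L}(h)\lesssim N(1+\sqrt K)\sqrt{L/m}$$
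in [1, Theorem 2]. (The factor $\sqrt K$ is missing from the displayed statement there, but appears in its proof and in the announced rate.) Algebraic bounds for tuning nonconvex gradient descent also lose at least a factor $\sqrt L$ [17]. We know of no improvement of the bound in [1] and no matching lower bound.

We prove the following estimates for the worst-case generalization error:
$$
\begin{array}{lll}
\text{any admissible convex regularizer:}&\lesssim N\sqrt{L/m}&\text{(Theorem 1)},\\
\ell_1\text{-norm},\ C\log N\le L\le e^{cN}:&\gtrsim\min\{1,N\sqrt{L/m}\}&\text{(Theorem 2)},\\
\text{analytic regularizer, constant step:}&\lesssim \operatorname{poly}(N)\,L^{3/8}\sqrt{\log L/m}&\text{(Theorem 3)}.
\end{array}
$$
Theorem 3 also gives the exponent $1/4$ for fixed $N$ and $K$.

Theorem 1 is a short refinement of the argument in [1, 4]. The other two results need different tools. The lower bound uses bit extraction [2, 3, 12], together with the idea of simulating an asymmetric network by a symmetric one driven by a counter [13, 19]. The new step is to realize this computation with one unitary dictionary and a fixed threshold, and to amplify its exponentially small output through the sign ambiguity of phase retrieval. The improved upper bound combines boundary value problems of Shilnikov type [18] with polynomial approximation in the spirit of Yomdin [21].

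## 2. Forward Model and Unfolded Network

### 2.1. The Phase Retrieval Model

We use the setting of [1]. Let $\mathbf A\in\mathbb C^{KN\times N}$. In microscopy, $\mathbf A$ stacks $K$ blocks $F^{-1}\operatorname{diag}(w_j)$, where $F$ is the unitary discrete Fourier transform. For $\delta>0$, the functions
$$\varphi(u)=\sqrt{|u|^2+\delta^2}-\delta,\qquad \varphi'(u)=\frac{u}{\sqrt{|u|^2+\delta^2}}$$
act entrywise. A wave $\psi\in\mathbb C^N$ with $\|\psi\|\le C_{\rm in}$ produces the measurement $g=\varphi(\mathbf A\psi)$. Unless stated otherwise, norms are Euclidean for vectors and operator norms for matrices.

For a dictionary $\Phi$ in the unitary group $\mathcal U(N)$, the energy is $\mathcal E=\mathcal D+\mathcal R$, where $\mathcal R$ is a regularizer and $\mathcal D(z)=\frac1{2KN}\|\varphi(\mathbf A\Phi z)-g\|^2$. Identifying $\mathbb C^N$ with $\mathbb R^{2N}$, we have
$$\nabla\mathcal D(z)=\tfrac1{KN}(\mathbf A\Phi)^*\,\Theta(\mathbf A\Phi z),\qquad \Theta(u)=u-(g+\delta)\odot\varphi'(u).\tag{2.1}$$

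### 2.2. Unrolling the Proximal Gradient Algorithm

As in the analysis of [1], the network starts from a fixed unit vector $z_0$ and computes
$$z_{\ell+1}=\operatorname{prox}_{\tau_\ell\mathcal R}\big(z_\ell-\tau_\ell\nabla\mathcal D(z_\ell)\big),\qquad f_\Phi^L(g)=z_L .$$
The following assumption from [1] is in force throughout.

**Assumption 1.** $\mathcal R$ is proper, convex, lower semicontinuous and minimal at $0$. The normalized step sizes $s_\ell=\tau_\ell\|\mathbf A\|^2/(KN)$ lie in $(0,1]$.

Let $\sigma$ be the projection onto the ball of radius $C_{\rm in}$. The hypothesis classes are
$$\mathcal H_1^L=\{\sigma\circ\Phi f^L_\Phi:\Phi\in\mathcal U(N)\}\ \subset\ \mathcal H_2^L=\{\sigma\circ\Psi f^L_\Phi:\Phi,\Psi\in\mathcal U(N)\}.$$
The risk is $\mathcal L(h)=\mathbb E\|h(g)-\psi\|$, and $\hat{\mathcal L}(h)$ is its empirical version on $m$ independent samples. We write
$$\operatorname{gen}(\mathcal H)=\sup_{h\in\mathcal H}\big(\mathcal L(h)-\hat{\mathcal L}(h)\big).$$

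## 3. Preliminaries

The letter $C$ denotes absolute constants. We use three known facts.

**Proposition 1** ([16, Theorem 26.5] with Dudley's inequality [8, Theorem 8.23]). *Let $\mathcal N(\epsilon)$ be the covering number of the loss class of $\mathcal H_2^L$ in the empirical $L^2$-norm. With probability at least $1-\alpha$,*
$$\operatorname{gen}(\mathcal H_2^L)\le\frac C{\sqrt m}\int_0^{2C_{\rm in}}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\operatorname{conf}(\alpha),\qquad \operatorname{conf}(\alpha)=8C_{\rm in}\sqrt{\frac{2\log(4/\alpha)}m}.$$

**Proposition 2.** *Let $f_\theta$ be $[0,b]$-valued functions indexed by a subset of $\mathbb R^p$. Suppose that, for each $x$ and $t$, the condition $f_\theta(x)>t$ on $\theta$ is expressed by an existential formula with $k\ge1$ quantified real variables and at most $S$ polynomials of degree at most $q$, where $S,q\ge2$. Then the empirical $L^2$ covering numbers at radius $\epsilon\le b$ have logarithm at most $Cp^2k\log(Sq)\log(eb/\epsilon)$.*

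This is the argument of Goldberg and Jerrum [9]. Quantifier elimination [14] leaves $(Sq)^{Ckp}$ polynomials of degree $(Sq)^{Ck}$. Warren's bound on sign patterns then shows that the pseudo-dimension $V$ satisfies $2^V\le(CV(Sq)^{Ckp})^p$, so $V\le Cp^2k\log(Sq)$. The covering bound follows from [10].

**Proposition 3** ([22, Chapter 4]). *For a semialgebraic family of subsets of a fixed ball there is a constant $C_*$ such that each set has at most $C_*$ connected components, and any two points of a component are joined within it by a path of length at most $C_*$.*

## 4. Exponential Amplification

### 4.1. A Perturbation Bound

**Lemma 1.** *Let $1+\|g\|_\infty/\delta\le\gamma$ and $\Gamma_L=\prod_{\ell<L}(1+s_\ell(\gamma-1))$. Every layer is $\gamma$-Lipschitz in $z$, and for $\Phi_1,\Phi_2\in\mathcal U(N)$,*
$$\|f^L_{\Phi_1}(g)\|\le\Gamma_L,\qquad \|f^L_{\Phi_1}(g)-f^L_{\Phi_2}(g)\|\le2L\Gamma_L\|\Phi_1-\Phi_2\|.$$

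*Proof.* The Hessian of $\varphi$ has spectrum in $[0,1/\delta]$. Hence the Jacobian of $\Theta$ is symmetric with spectrum in $[1-\gamma,1]$, and
$$-s_\ell(\gamma-1)\,\mathrm{Id}\preceq\tau_\ell\nabla^2\mathcal D\preceq \mathrm{Id}.\tag{4.1}$$
Layer $\ell$ therefore has Lipschitz constant at most $\gamma_\ell=1+s_\ell(\gamma-1)$. It fixes $0$, so $\|z_\ell\|\le\Gamma_\ell$.

Since $\Theta$ is $\gamma$-Lipschitz and $\Theta(0)=0$, changing the dictionary in this layer moves its output by at most $2s_\ell\gamma\Gamma_\ell\|\Phi_1-\Phi_2\|\le2\Gamma_{\ell+1}\|\Phi_1-\Phi_2\|$. The later layers multiply this by at most $\Gamma_L/\Gamma_{\ell+1}$. Summing over $\ell$ gives the claim. ∎

### 4.2. Bit Extraction with Symmetric Weights

We next build an auxiliary ReLU network that stores $d^2T$ signs in its weights. Let
$$\mathcal I=\{1,\dots,d\}^2\times\{0,\dots,T-1\},$$
and put $t_\iota=k+4$ for $\iota=(i_0,j_0,k)\in\mathcal I$. Sign patterns are denoted by $\pi\in\{\pm1\}^{\mathcal I}$. In a recursion, a prime marks the next time step.

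**Lemma 2.** *Let $d_1=3d+7$. There are a unit vector $o\in\mathbb R^{d_1}$, matrices $B_\pi$ with $\|B_\pi\|\le8$, and nonnegative vectors $\xi_\iota$ with $\|\xi_\iota\|\le1$ such that the sequence $\xi(1)=\xi_\iota$, $\xi'=(B_\pi\xi)_+$ satisfies*
$$\langle o,\xi(t)\rangle=0\quad(t\ne t_\iota),\qquad \pi_\iota\langle o,\xi(t_\iota)\rangle\ge\frac{2^{-T}}{15d^2T}.$$

*Proof.* Let $\Lambda(u)=2u-4(u-\frac12)_+$ be the tent map on $[0,1]$. For each $(i,j)$ define, backwards in $k$,
$$\theta^{(T)}=\tfrac12,\qquad\theta^{(k)}=\tfrac12+\tfrac12\pi_{ijk}\big(1-\theta^{(k+1)}\big),\qquad\theta_{ij}=\theta^{(0)}.$$
Then $\Lambda^k(\theta_{ij})=\theta^{(k)}$. Each backward step at most halves the distance to $\{0,1\}$, so $\pi_{ijk}(\Lambda^k(\theta_{ij})-\frac12)\ge2^{-T-1}$ for $k<T$.

Define $B_\pi$ by
$$
\begin{aligned}
&e'=e,\qquad p_j'=\bar p_i'=0,&& w_i'=\Big(\tfrac1d\textstyle\sum_j\theta_{ij}p_j-\bar p_i\Big)_+,\\
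&u'=\Big(2u-4v+\tfrac1d\textstyle\sum_iw_i\Big)_+,&& v'=\Big(2u-4v+\tfrac1d\textstyle\sum_iw_i-\tfrac e2\Big)_+,\\
&a_\pm'=\big(\pm(a_+-a_--e)\big)_+,&& o_\pm'=\big(\pm(u-\tfrac e2)-a_+-a_-\big)_+ .
\end{aligned}
$$
All absolute row and column sums are at most $8$, so $\|B_\pi\|\le8$.

Start at $t=1$ with $e=1$, $p_{j_0}=d^2$, $\bar p_i=d$ for $i\ne i_0$, $a_+=k+2$, and all other entries zero. Then $\frac1d\sum_iw_i$ equals $\theta_{i_0j_0}$ at time $2$ and vanishes otherwise. Hence $u(t)=\Lambda^{t-3}(\theta_{i_0j_0})$ for $t\ge3$. Moreover, $a_++a_-=|k+3-t|$. Thus $o_+-o_-$ vanishes except at time $k+4$, when it equals $\Lambda^k(\theta_{i_0j_0})-\frac12$.

The initial vector has norm at most $5d^2T$. Divide it by this number, and let $o$ represent $(o_+-o_-)/\sqrt2$. ∎

A gradient step has a symmetric Jacobian, so we must run this computation with symmetric weights. For this we need a clock.

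**Lemma 3.** *For $L\ge2$ there are a dimension $n_c\le C\log L$, a symmetric matrix $W_c$ with $\|W_c\|\le1/L$, a vector $b_c$ with $\|b_c\|\le1$, a number $\omega\in[e^{-C\log^3L},1]$, and four coordinates $c_k$, $k\in\mathbb Z_4$, with the following property. If*
$$x(0)=0,\qquad x'=(x+W_cx+b_c+\xi(t))_+,\qquad\|\xi(t)\|_\infty\le\omega,$$
*then for $1\le t\le L$ we have $\|x(t)\|\le1$, $c_k(t)=0$ if $t+1\equiv k\pmod 4$, and $c_k(t)\ge\omega$ otherwise.*

*Proof. A triangular system.* Let $J$ be minimal with $2^J>L+1$. For $j=J,\dots,2$, put $Q_j=\sum_{i>j}q_i$ and consider, starting from zero,
$$
\begin{aligned}
y_j'&=(y_j+1-2^jQ_j)_+,\\
r_j'&=(r_j+y_j-2^{j-1}+3-4^JQ_j)_+,\\
q_j'&=(q_j+y_j-2^{j-1}+3-4^Jr_j)_+ .
\end{aligned}
$$
We claim that, for $t\le L$, $y_j(t)=t\bmod2^j$ and $q_j(t)$ is the indicator of $t+1\equiv2^{j-1}\pmod{2^j}$.

Assume this for all indices above $j$. Then $Q_j(t)$ is the indicator of $2^j\mid t+1$, which gives the claim for $y_j$. In each period, $r_j=0$ while $y_j\le2^{j-1}-2$, and $r_j\ge1$ afterwards. Its positive increments sum to at most $4^j$, so $Q_j$ resets it. Consequently $q_j'=1$ when $y_j=2^{j-1}-2$, and $q_j'=0$ otherwise. This proves the claim.

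The sequences $1,y_2,q_2,Q_2$ span the $4$-periodic sequences. We can therefore add units $c_k'=(c_k+\text{input})_+$ whose input is an affine function of the earlier units, equal to $-10$ if $t+2\equiv k$ and to $2$ otherwise. Even if these inputs are perturbed by at most $1$, we have $c_k\le9$ at all times. Then, for $t\ge1$, $c_k(t)=0$ if $t+1\equiv k$, and $c_k(t)\ge1$ otherwise.

*Symmetrization.* In the order of construction, the system reads $x'=(x+Ex+b)_+$ with $E$ strictly lower triangular. Let $P\le L^C$ be an upper bound for $L$, $n_c$, the moduli of the entries of $E$ and $b$, and one plus every coordinate up to time $L$. Put
$$\eta=P^{-3n_c},\quad\Delta=\operatorname{diag}(\eta,\dots,\eta^{n_c}),\quad W_c=\Delta E\Delta^{-1}+\Delta^{-1}E^\top\Delta,\quad b_c=\Delta b,\quad\omega=\eta^{n_c+2}.$$
For a sequence as in the lemma, $\tilde x=\Delta^{-1}x$ follows the triangular system with the extra input $\Delta^{-2}E^\top\Delta^2\tilde x+\Delta^{-1}\xi$.

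We show by induction on $t\le L$ that coordinate $l$ of $\tilde x$ deviates from its unperturbed value by at most $t\eta^2P^{4l-1}$. If this holds at time $t$, that deviation is at most $\eta^2P^{4l}\le1$. Each entry of the extra input is then at most $\eta^2P^3$ in modulus, and the total input of unit $l$ changes by at most
$$\eta^2P^3+(l-1)P\,\eta^2P^{4l-4}\le\eta^2P^{4l-1}\le1 .$$
This closes the induction and gives the assertion on $c_k$. The norm bounds follow from $2\eta P^2\le1/L$. ∎

**Proposition 4.** *Let $0<\kappa\le1$ and $L\ge\max\{4/\kappa,T+3\}$. There are $n\le C(d+\log L)$, a unit vector $o\in\mathbb R^n$, symmetric matrices $W_\pi$ with $\|W_\pi\|\le\kappa$, and vectors $b_\iota$ with $\|b_\iota\|\le2$ such that the sequence*
$$x(0)=0,\qquad x'=(x+W_\pi x+b_\iota)_+\tag{4.2}$$
*satisfies, for $t\le L$,*
$$\|x(t)\|\le2,\qquad\langle o,x(t)\rangle=0\quad(t\ne t_\iota),\qquad\pi_\iota\langle o,x(t_\iota)\rangle\ge\varsigma .$$
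*Here $\varsigma=\exp(-C_\kappa(T+\log d+\log^3L))$, and $C_\kappa$ depends only on $\kappa$.*

*Proof.* Let $B=\kappa B_\pi/100$ and $\chi=\kappa/(12d_1)$. Add to the clock five blocks $X_*$ and $X_k$, $k\in\mathbb Z_4$, each in $\mathbb R^{d_1}$:
$$
\begin{aligned}
X_*'&=\big(X_*+B^\top X_2+\tfrac12\chi\omega\,\xi_\iota-\chi(c_0+c_1)\mathbf 1\big)_+,\\
X_k'&=\big(X_k+BX_{k-1}+B^\top X_{k+1}+1_{\{k=2\}}BX_*-\chi c_k\mathbf 1\big)_+ .
\end{aligned}
$$
Add the transposed couplings $-\chi\mathbf 1^\top$ to the equations of the $c_k$. The resulting matrix $W_\pi$ is symmetric, with norm at most $1/L+3\|B\|+6d_1\chi\le\kappa$.

We claim that at time $t\ge1$ at most one block is nonzero. It is $X_*$ for $t=1$ and $X_{t\bmod4}$ afterwards, and it equals $\frac12\chi\omega(\kappa/100)^{t-1}\xi(t)$, with $\xi(t)$ from Lemma 2.

This is clear for $t=1$. As long as it holds, the block has norm at most $\chi\omega/2$, so its feedback on the clock is at most $\omega$ and Lemma 3 applies. Without the clock terms, every entry in the brackets above is at most $\chi\omega$. The clock therefore sets all blocks except $X_{(t+1)\bmod 4}$ to zero, and that block performs one step of the recursion in Lemma 2, scaled by $\kappa/100$. This proves the claim.

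Take for $o$ half the sum of the copies, in $X_0,\dots,X_3$, of the vector from Lemma 2. ∎

### 4.3. Embedding into the Unfolded Network

Fix arbitrary $\gamma>1$, $\mu>0$ and $s\in(0,1]$. For any $K\ge1$ consider
$$\mathbf A=\begin{pmatrix}F^{-1}\\ \vdots\\F^{-1}\end{pmatrix},\quad\delta=\frac4{\sqrt{N(\gamma^2-1)}},\quad\tau_\ell=sN,\quad\mathcal R=\frac{\mu\delta}N\|\cdot\|_1,\quad z_0=\frac{e_1+e_2}{\sqrt2},\quad C_{\rm in}=4.\tag{4.3}$$
Then $s_\ell=s$, and the soft threshold is $s\mu\delta$. None of these data depends on $L$.

**Proposition 5.** *There are $c_0,C_0>0$, depending only on $\gamma,\mu,s$, with the following property. Let $N\ge C_0$ and $C_0\log N\le L\le e^{c_0N}$. Then there are waves $\psi_\iota^\pm$ of norm at most $4$, indexed by a set $\mathcal I$ with $|\mathcal I|\ge c_0N^2L$, such that:*

1. *$\psi^+_\iota$ and $\psi_\iota^-$ have the same measurement $g_\iota$, with $1+\|g_\iota\|_\infty/\delta=\gamma$, and $\|\psi^+_\iota-\psi_\iota^-\|\ge0.9$.*
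2. *For every $\pi\in\{\pm1\}^{\mathcal I}$, some $h\in\mathcal H_1^L$ satisfies $\|h(g_\iota)-\psi_\iota^{\pi_\iota}\|\le0.05$ for all $\iota$.*

*Proof.* In this proof, $c>0$ and the constants in $O(\cdot)$ depend only on $\gamma,\mu,s$, and $N$ is large.

For a real orthogonal $U$ and $a\in[1,\gamma]^N$, take $\Phi=FU$ and let $g$ consist of $K$ copies of $\delta(a-\mathbf 1)$. By (2.1), $Z=z/\delta$ remains real and obeys
$$Z'=\operatorname{soft}_{s\mu}\Big((1-s)Z+sU^\top\big(a\odot\rho(UZ)\big)\Big),\qquad\rho(u)=\frac u{\sqrt{1+u^2}},\tag{4.4}$$
where $\operatorname{soft}_t(u)=\operatorname{sign}(u)(|u|-t)_+$. We will choose $U$ depending only on $\pi$, and $a$ depending only on $\iota$. We write $\dot\rho$ for the derivative of $\rho$.

*Step 1: Parameters.* The function
$$\Xi(t)=1-s+\frac{s\gamma}{\sqrt{1+t^2(\gamma^2-1)}}$$
is strictly decreasing on $[0,\infty)$, and $\Xi(1)=1$. Define $\vartheta>0$ by $\Xi(0.98)=1+3\vartheta$, and let $\nu=\log(1+\vartheta)$. Fix $0<\kappa\le\min\{1,\nu/20\}$ so small that the matrix square roots in Step 2 exist.

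Apply Proposition 4 with $d=\lfloor c_1N\rfloor$ and $T=\lfloor c_1L\rfloor$. Take $c_1$ small, $c_0=c_1^3/8$, and then $C_0$ large. Then $|\mathcal I|\ge c_0N^2L$, the ratio $n/N$ is as small as we need, and
$$T+4\le L/10,\qquad\varsigma\ge(2\gamma)^{T+4}e^{-\nu L/20}.\tag{4.5}$$
Put $\varepsilon=e^{-\nu L/5}$ and $\eta=\varepsilon^2/\sqrt N$.

*Step 2: The measurement and the dictionary.* Among the $N$ pixels, choose the following disjoint sets:

- a patch of $P=\lfloor N/64\rfloor$ pixels, with normalized indicator vector $f$;
- $\lfloor N/16\rfloor$ quadruples;
- two groups of $n$ pixels each;
- one sensor pixel.

Let $u_*$ equal $(\beta,\beta,2\beta,2\beta)$ on every quadruple and vanish elsewhere, with $\beta>0$ determined by $\|u_*\|=\zeta_*:=1/\delta$. Put $v_0=u_*/\zeta_*$ and $y_*=\sqrt{P(\gamma^2-1)}\le\zeta_*/2$. As $N\to\infty$, $\beta^2\to(\gamma^2-1)/10$ and $\delta y_*\to\frac12$.

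For $k=1,2$ let $\bar a_k=(1+\sqrt2\mu\delta)\sqrt{1+k^2\beta^2}$. The numbers $\bar a_k$ have limits in $(1,\gamma)$, and the numbers $\bar a_k\dot\rho(k\beta)$ have limits in $(0,1)$. Define $\alpha_0\in(0,1)$ and $\chi_1,\chi_2$ by
$$\frac{\alpha_0^2}2\sum_k\bar a_k\dot\rho(k\beta)+(1-\alpha_0^2)\frac{1+\gamma}2=1,\qquad\sum_k\chi_k\rho(k\beta)=1,\qquad\sum_k\chi_k\,k\beta\,\dot\rho(k\beta)=0 .$$
The linear system for $\chi_1,\chi_2$ is regular because $u\dot\rho(u)/\rho(u)=1/(1+u^2)$. These numbers converge as $N\to\infty$, and the limit of $\alpha_0$ lies in $(0,1)$.

Assign $R$ private quadruples to each $i\in\{1,\dots,n\}$. Let $a$ equal $\gamma$ on the patch and the first group, $(\bar a_1,\bar a_1,\bar a_2,\bar a_2)$ on every quadruple, and $1$ elsewhere. On the quadruples of $i$, add
$$\frac{\mu+\varepsilon(b_\iota)_i/s}{\alpha_0\sqrt R}\,(\chi_1,-\chi_1,\chi_2,-\chi_2).$$
For a large constant $R$, we have $a\in[1,\gamma]^N$.

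Define $V\in\mathbb R^{N\times n}$ as follows. Column $i$ equals $\frac{\alpha_0}{2\sqrt R}(1,-1,1,-1)$ on each quadruple of $i$. The rows of the first group, the second group and the sensor are, respectively,
$$\Big(\tfrac{1-\alpha_0^2}2\mathrm{Id}+\tfrac{W_\pi}{s(\gamma-1)}\Big)^{1/2},\qquad\Big(\tfrac{1-\alpha_0^2}2\mathrm{Id}-\tfrac{W_\pi}{s(\gamma-1)}-\kappa^2oo^\top\Big)^{1/2},\qquad\kappa o^\top .$$
All other entries vanish. Then $v_0$, $f$ and the columns of $V$ are orthonormal. With $J=\operatorname{diag}(a\odot\dot\rho(u_*))$, the definitions give
$$
\begin{gathered}
v_0^\top(a\odot\rho(u_*))=\zeta_*+\sqrt2\mu,\qquad V^\top(a\odot\rho(u_*))=\mu\mathbf 1+\varepsilon b_\iota/s,\\
v_0^\top Jv_0\in(0,1),\qquad V^\top Jv_0=0,\qquad V^\top JV=\mathrm{Id}+W_\pi/s .
\end{gathered}\tag{4.6}
$$

Let $a^0$ be the vector $a$ with $b_\iota$ replaced by $0$. The vector $a^0\odot\rho(u_*)$ is within $O(\sqrt n)$ of a multiple of $v_0$. Choose an orthonormal basis $V_\perp$ of the complement of $v_0,f,V$ in which the projection of this vector has equal coordinates. Since $n/N$ is small,
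$$\|V_\perp^\top(a^0\odot\rho(u_*))\|_\infty\le\mu/2.\tag{4.7}$$

Let $Q$ rotate the plane spanned by $f$ and the sensor, by $(y,r)\mapsto(y\cos\eta+r\sin\eta,\ r\cos\eta-y\sin\eta)$, and fix its complement. Set
$$U=QU_0,\qquad U_0=\Big(\tfrac{v_0+f}{\sqrt2},\ \tfrac{v_0-f}{\sqrt2},\ V,\ V_\perp\Big).$$

*Step 3: The network follows (4.2).* We show by induction that for $t\le L$,
$$Z(t)=\Big(\tfrac{\zeta+y}{\sqrt2},\tfrac{\zeta-y}{\sqrt2},X,0\Big),\qquad|y|\le1.02\,y_*,\qquad E_t:=|\zeta-\zeta_*|+\|X-\varepsilon x(t)\|\le\varepsilon .$$
At $t=0$ this holds with $y=0$ and $E_0=0$.

Assume it at time $t$. Then $u=U_0Z=u_*+yf+w$, where $w=(\zeta-\zeta_*)v_0+VX$ has norm at most $3\varepsilon$. The sensor entry of $u$ is $r=\kappa\langle o,X\rangle$. We have $\eta\|u\|=O(\varepsilon^2)$, and $u_*+w$ vanishes on the patch. Taylor expansion therefore gives
$$Q^\top\big(a\odot\rho(Qu)\big)=a\odot\rho(u_*)+Jw+G(y)f+O(\varepsilon^2),\qquad G(y)=\frac{\gamma y}{\sqrt{1+y^2/P}},$$
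with the remainder measured in the Euclidean norm.

Consider the argument of the threshold in (4.4). By (4.7) and $\|a-a^0\|=O(\varepsilon)$, its last block has entries of modulus at most $s\mu/2+O(\varepsilon)$, so it is mapped to zero. By (4.6), its middle block is $s\mu\mathbf 1+X+W_\pi X+\varepsilon b_\iota+O(\varepsilon^2)$. Thus
$$X'=\big(X+W_\pi X+\varepsilon b_\iota+O(\varepsilon^2)\big)_+ .$$
Its first two entries are $(\tilde\zeta\pm Y(y,r))/\sqrt2$. Here $|\tilde\zeta-\zeta_*-\sqrt2s\mu|\le|\zeta-\zeta_*|+O(\varepsilon^2)$ by (4.6), and, exactly,
$$Y(y,r)=(1-s)y+s\cos\eta\;G(y\cos\eta+r\sin\eta)-s\sin\eta\;\rho(r\cos\eta-y\sin\eta).$$
The function $Y$ is odd, and direct computation gives
$$
\begin{gathered}
0\le\partial_yY\le\gamma,\qquad|\partial_rY|\le\gamma\eta,\qquad\partial_rY(0,r)\ge c\eta\quad(|r|\le1),\\
Y(y,0)=y\big(\Xi(y/y_*)+O(\eta^2)\big).
\end{gathered}\tag{4.8}
$$
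Since $\Xi(1.02)<1$, it follows that $|Y(y,r)|\le1.02\,y_*\le0.51\,\zeta_*$. The first two entries therefore exceed the threshold, so $\zeta'=\tilde\zeta-\sqrt2s\mu$ and $y'=Y(y,r)$.

Altogether $E_{t+1}\le(1+\kappa)E_t+O(\varepsilon^2)$. Summing this recursion bounds all $E_t$ by a number $E=O(\varepsilon^2e^{\kappa L})$. By (4.5),
$$(2\gamma)^{T+4}E=O\big(e^{-\nu L/10}\varepsilon\varsigma\big).\tag{4.9}$$
In particular $E\le\varepsilon$, which closes the induction.

*Step 4: Amplification.* As $Y$ is odd, it suffices to treat $\pi_\iota=1$. By Proposition 4, $|r(t)|\le E$ for $t\ne t_\iota$, and $r(t_\iota)\ge\kappa\varepsilon\varsigma-E$. By (4.8), $|y(t_\iota)|\le(2\gamma)^{T+3}\eta E$. Now (4.8) and (4.9) give
$$y(t_\iota+1)\ge y_1:=c\,\eta\,\varepsilon\varsigma .$$
If $t>t_\iota$ and $y(t)\ge\bar y$ for some $\bar y\in[y_1,0.98\,y_*]$, then
$$y(t+1)\ge(1+2\vartheta)\bar y-\gamma\eta E\ge(1+\vartheta)\bar y .$$
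Hence $y(L)\ge\min\{0.98\,y_*,\ e^{0.9\nu L}y_1\}$. The second term is at least $c\,e^{\nu L/4}/\sqrt N$, which exceeds $y_*$ because $L\ge C_0\log N$. For either sign we conclude that $|y(L)-\pi_\iota y_*|\le0.02\,y_*$.

*Step 5: The waves.* Let $p_\iota$ equal $\sqrt{a^2-1}$ entrywise off the patch and vanish on it. Put $\psi_\iota^\pm=\delta F(p_\iota\pm y_*f)$. Both waves have the measurement associated with $a$, and norm at most $\delta\sqrt{N(\gamma^2-1)}=4$. Their distance is $2\delta y_*\ge0.9$.

The entries of $p_\iota-u_*$ are $O(1)$ on $O(n)$ pixels and $O(\delta)$ elsewhere. Hence $\delta\|p_\iota-u_*\|\le0.01$ when $n/N$ is small. By Steps 3 and 4, $\Phi z_L=\delta FQu$ is within $0.02$ of $\delta F(u_*+\pi_\iota y_*f)$. It has norm less than $4$, so $\sigma$ leaves it unchanged. This proves assertion 2. ∎

## 5. Slowly Moving Iterates

The construction above uses the kink of the soft threshold at an exponentially small scale. Analytic regularizers have no such kink, and we show that they lead to much smaller covering numbers.

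In this section $\tau_\ell=\tau$, and $\mathcal R\ge0$ is real analytic. We use real coordinates and the Frobenius norm for $\Phi$. The layer map $z'=\mathcal S_\Phi(z)$ is characterized by
$$H(z')=G(\Phi,z),\qquad H(z)=z+\tau\nabla\mathcal R(z),\quad G(\Phi,z)=z-\tau\nabla\mathcal D(z).$$
By (4.1) and the convexity of $\mathcal R$,
$$\tau\mathcal E(z')-\tau\mathcal E(z)\le\langle\tau\nabla\mathcal D(z)+\tau\nabla\mathcal R(z'),z'-z\rangle+\tfrac12\|z'-z\|^2=-\tfrac12\|z'-z\|^2.\tag{5.1}$$

**Assumption 2.** In addition, there is $M\ge\max\{2,N,C_{\rm in}\}$, independent of $L$, such that for all unitary $\Phi$ and all admissible $g$:

- $1+\|g\|_\infty/\delta$, $\tau\mathcal E(z_0)$ and all $\|z_\ell\|$ are at most $M$.
- $H$ and $G$ extend holomorphically to the complex $1/M$-neighborhood of $\mathcal U(N)\times\{\|z\|\le M\}$, with first and second derivatives bounded by $M$.

**Remark 1.** Assumption 2 holds for $\mathcal R=\lambda\|z\|^2$ and for the smoothed $\ell_1$-norm $\lambda\sum_j\varphi(z_j)$, where $\lambda>0$. It also holds for $\mathcal R=0$ if $\mathbf A$ is injective. Indeed, by (5.1) the iterates remain in a sublevel set of $\mathcal E$, which is bounded because $|u|\le\varphi(u)+\delta$. Moreover, $\operatorname{Re}(u_1^2+u_2^2+\delta^2)\ge\frac34\delta^2$ whenever $\|\operatorname{Im}(u_1,u_2)\|\le\delta/2$. This gives the extension and the derivative bounds. The resulting $M$ is polynomial in $N,K,\|\mathbf A\|,\tau,C_{\rm in},\delta^{\pm1}$ and $\lambda^{\pm1}$, with $\|\mathbf A^\dagger\|$ in place of $\lambda^{\pm1}$ when $\mathcal R=0$. All three regularizers are semialgebraic.

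**Definition 1.** A segment of $T$ consecutive steps of an orbit is *calm* if $T=1$ or if the sum of its step lengths is at most $1/(160MT)$.

**Lemma 4.** *Under Assumption 2, every orbit $z_0,\dots,z_L$ splits into at most $B$ calm segments, where $B\le M^CL^{3/4}$. If $\mathcal R$ is semialgebraic, one can take $B\le C_*\sqrt{L\log(eL)}$, with $C_*$ independent of $L$, $\Phi$ and $g$.*

*Proof.* Let $\Lambda\in[1,2ML]$ bound the total length, and put $T_0=\lceil\sqrt{L/\Lambda}\rceil$. Cut the orbit at all multiples of $T_0$. Also isolate each step during which the accumulated length reaches a new multiple of $1/(160MT_0)$. The resulting segments are calm, and their number is at most
$$1+L/T_0+320MT_0\Lambda\le M^C\sqrt{L\Lambda}.$$
By (5.1) and the Cauchy–Schwarz inequality, we may take $\Lambda=\sqrt{2ML}$. This gives the first bound.

For semialgebraic $\mathcal R$ we use Yomdin's argument for near-critical values [22]; see [11] for related length estimates. The sets
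$$\Sigma_v=\{z:\|z\|\le M,\ \|\tau\nabla\mathcal E(z)\|\le2Mv\}$$
form a semialgebraic family in $(\Phi,g,v)$. By Proposition 3, $\tau\mathcal E(\Sigma_v)$ has measure at most $C_*v$, where $C_*$ may change from line to line.

Consider a step $z\mapsto z'$ with length in $(v/2,v]$. Since $\tau\nabla\mathcal D(z)+\tau\nabla\mathcal R(z')=z-z'$, and both gradients are $(M+1)$-Lipschitz on the ball, the line segment $[z,z']$ lies in $\Sigma_v$. The intervals $(\tau\mathcal E(z'),\tau\mathcal E(z))$ of such steps are disjoint, have length at least $v^2/8$, and lie in $\tau\mathcal E(\Sigma_v)$. Hence these steps have total length at most $8C_*$.

Sum over dyadic $v\ge1/L$. The remaining steps contribute at most $1$, so we may take $\Lambda\le C_*\log(eL)$. ∎

The layer map may expand exponentially along a calm segment. We avoid this by prescribing the expanding directions at the end of the segment.

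**Lemma 5.** *Under Assumption 2, fix $g$, $T\le L$ and $q\ge1$. There are $\varrho>0$ and at most $(ML)^{CN^2}$ triples $(\Phi^\circ,p_0,p_1)$, with real polynomial maps $p_0,p_1$ of degree at most $q$, such that the following holds. For unitary $\Phi$, write $z\to_Tz'$ if some triple and some $\xi\in\mathbb R^{2N}$ satisfy*
$$\|\Phi-\Phi^\circ\|\le\varrho,\quad\|\xi\|\le\varrho,\quad\|z-p_0(\Phi,\xi)\|\le2^{-q},\quad\|z'-p_1(\Phi,\xi)\|\le2^{-q}.$$
*Then the endpoints of every calm segment of $T$ steps satisfy $z\to_Tz'$. Conversely, $z\to_Tz'$ implies $\|z'-\mathcal S_\Phi^T(z)\|\le4M^T2^{-q}$.*

*Proof.* Fix a calm segment $z_0^\circ,\dots,z_T^\circ$ with dictionary $\Phi^\circ$. We give sequences the maximum of the norms of their terms.

*The linear problem.* The matrices $H_0=\partial H(z_1^\circ)$ and $G_0=\partial_zG(\Phi^\circ,z_0^\circ)$ are symmetric, and $\mathrm{Id}\preceq H_0\preceq M\,\mathrm{Id}$. Let $\Pi$ be the spectral projection of $S=H_0^{-1/2}G_0H_0^{-1/2}$ for the eigenvalues of modulus at most $1$. For $x=(x_0,\dots,x_T)$ define
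$$\mathcal Bx=\Pi H_0^{1/2}x_0+(\mathrm{Id}-\Pi)H_0^{1/2}x_T,\qquad\mathcal Ax=\big((H_0x_{\ell+1}-G_0x_\ell)_{\ell<T},\ \mathcal Bx\big).$$
With $w_\ell=H_0^{1/2}x_\ell$, the equation $\mathcal Ax=((b_\ell),\xi)$ gives $w_{\ell+1}=Sw_\ell+H_0^{-1/2}b_\ell$. Solve this forwards on the range of $\Pi$ and backwards on its kernel. Neither recursion expands, so $\mathcal A$ is invertible and $\|\mathcal A^{-1}\|\le2(T+1)\le4T$.

*The nonlinear problem.* Put $r=1/(40MT)$, $\varrho=r/(16MT)$ and
$$\mathcal G_\Phi(x)=\Big(\big(H(z^\circ_{\ell+1}+x_{\ell+1})-G(\Phi,z_\ell^\circ+x_\ell)\big)_{\ell<T},\ \mathcal Bx\Big).$$
The segment has $T=1$ or length at most $r/4$. Hence $\|\partial\mathcal G_\Phi(x)-\mathcal A\|\le5Mr$ for complex arguments with $\|x\|,\|\Phi-\Phi^\circ\|\le r$.

For $\|\Phi-\Phi^\circ\|,\|\xi\|\le2\varrho$, the map
$$x\mapsto x-\mathcal A^{-1}\big(\mathcal G_\Phi(x)-(0,\xi)\big)$$
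is therefore a $\frac12$-contraction on the ball $\|x\|\le r$, and it moves $0$ by at most $8MT\varrho=r/2$. Its unique fixed point $x(\Phi,\xi)$ in this ball is holomorphic in $(\Phi,\xi)$ and real for real arguments.

By Cauchy's estimates on complex lines, the Taylor polynomial of degree $q$ approximates $x(\Phi,\xi)$ within $2^{-q}$ for $\|\Phi-\Phi^\circ\|,\|\xi\|\le\varrho$. Let $p_0,p_1$ be the resulting approximations of $z_0^\circ+x_0$ and $z_T^\circ+x_T$.

For unitary $\Phi$ and real $\xi$, the sequence $z^\circ+x(\Phi,\xi)$ is an exact orbit of $\mathcal S_\Phi$, which is $M$-Lipschitz by Lemma 1. This proves the converse assertion.

*Counting.* Take another calm segment $z$ of $T$ steps whose dictionary $\Phi$ and endpoints are within $\varrho/(2M)$ of those of $z^\circ$. Then $x=z-z^\circ$ satisfies $\|x\|\le\varrho/(2M)+r/2\le r$ and $\|\mathcal Bx\|\le\varrho$. By uniqueness, $x=x(\Phi,\mathcal Bx)$, so the same triple serves this segment.

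It thus suffices to use a maximal $\varrho/(2M)$-separated family of calm segments, where distance refers to the dictionary and the endpoints. These data lie in a ball of radius $3M$ in dimension $2N^2+4N$. A volume estimate finishes the proof. ∎

**Proposition 6.** *Under Assumption 2, with $B$ from Lemma 4, every sample satisfies*
$$\log\mathcal N(\epsilon)\le M^CB\log(eL)\log^2(e/\epsilon),\qquad0<\epsilon\le1 .$$

*Proof.* We may assume $B\le L$. Let $q=\lceil\log_2(8LM^L/\epsilon)\rceil$. Given $\psi$ and $\Phi$, consider all chains
$$z_0\to_{T_1}\cdots\to_{T_b}z,\qquad b\le B,\qquad T_1+\dots+T_b=L .$$
By Lemmas 4 and 5, such a chain exists, and every such chain satisfies $\|z-f_\Phi^L(g)\|\le4LM^L2^{-q}\le\epsilon/2$. Define a surrogate loss as the supremum of $\|\sigma(\Psi z)-\psi\|$ over all chains. It lies in $[0,2C_{\rm in}]$ and is within $\epsilon/2$ of the true loss.

For fixed $\psi$ and $t$, the statement that the surrogate exceeds $t$ is an existential formula in the $4N^2$ real coordinates of $(\Phi,\Psi)$. Its quantified variables are the points of the chain, the vectors $\xi$, and the scaling factor in $\sigma$, so there are at most $CNB$ of them. The choices of durations and triples form a finite disjunction. Altogether the formula involves at most $(ML)^{CN^2}$ distinct polynomials of degree at most $Cq$. Apply Proposition 2 at radius $\epsilon/2$, and use $N,C_{\rm in}\le M$. ∎

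## 6. Generalization Error Bounds

**Theorem 1.** *Let $\gamma=1+\max_{i\le m}\|g_i\|_\infty/\delta$, and let $\Gamma_L\le\gamma^L$ be as in Lemma 1. With probability at least $1-\alpha$,*
$$\operatorname{gen}(\mathcal H_2^L)\le C\,C_{\rm in}\frac N{\sqrt m}\sqrt{\log\Big(e+\frac{L\Gamma_L}{C_{\rm in}}\Big)}+\operatorname{conf}(\alpha).$$

*Proof.* By Lemma 1, the loss at each sample is $3L\Gamma_L$-Lipschitz in $(\Phi,\Psi)$ for the maximum of the two operator norms. The parameters lie in the unit ball of a normed space of real dimension $4N^2$. Hence $\log\mathcal N(\epsilon)\le4N^2\log(1+6L\Gamma_L/\epsilon)$. Apply Proposition 1 and the inequality $\int_0^a\sqrt{\log(1+b/\epsilon)}\,d\epsilon\le a\sqrt{\log(e(1+b/a))}$ from [8, Lemma C.9]. ∎

**Theorem 2.** *Fix any $\gamma>1$, $\mu>0$ and $s\in(0,1]$, and consider the $\ell_1$-network (4.3). Let $N\ge C_0$ and $C_0\log N\le L\le e^{c_0N}$, with $c_0,C_0$ from Proposition 5. The distributions below are noiseless and satisfy $1+\|g\|_\infty/\delta=\gamma$.*

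1. *There is a distribution such that, for all $m\ge1$,*
$$\mathbb E\operatorname{gen}(\mathcal H_1^L)\ge\frac1{10}\min\Big\{1,\ N\sqrt{\frac{c_0L}m}\Big\}.$$
2. *For every learning rule and every $m\le c_0N^2L/2$, there is a distribution on which the rule has expected risk at least $0.2$, although some $h\in\mathcal H^L_1$ has risk at most $0.05$.*

*Proof.* Let $Q=|\mathcal I|\ge2$ in Proposition 5.

For part 1, draw $\iota$ uniformly and take $\psi=\psi^+_\iota$. Let $m_\iota$ count the occurrences of $\iota$ in the sample. Choose $\pi_\iota=1$ if $m_\iota>m/Q$, and $\pi_\iota=-1$ otherwise. The corresponding network has loss at most $0.05$ in the first case and at least $0.85$ in the second. Hence
$$\operatorname{gen}(\mathcal H_1^L)\ge\frac{0.4}m\sum_\iota\Big|m_\iota-\frac mQ\Big| .$$
The binomial variable $m_\iota$ has variance $v\in[m/(2Q),m/Q]$ and fourth central moment at most $v+3v^2$. By Hölder's inequality, $\mathbb E|m_\iota-m/Q|\ge v/\sqrt{1+3v}$. Therefore
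$$\mathbb E\operatorname{gen}(\mathcal H_1^L)\ge\frac{0.2}{\sqrt{1+3m/Q}}\ge\frac1{10}\min\Big\{1,\sqrt{\frac Qm}\Big\}.$$

For part 2, draw $\pi$ uniformly and use the uniform distribution on the waves $\psi_\iota^{\pi_\iota}$. For each $\pi$, some network has risk at most $0.05$. A test index is absent from the sample with probability at least $1/2$. In that case its sign is independent of everything the rule sees, so the expected error is at least $0.45$ by the triangle inequality. The expected risk, averaged over $\pi$, is thus at least $0.225$. ∎

**Theorem 3.** *Let the step size be constant, let $\mathcal R\ge0$ be real analytic, and let Assumption 2 hold. With probability at least $1-\alpha$,*
$$\operatorname{gen}(\mathcal H_2^L)\le M^C\,\frac{L^{3/8}\log^{1/2}(eL)}{\sqrt m}+\operatorname{conf}(\alpha).$$
*If $\mathcal R$ is also semialgebraic, then with probability at least $1-\alpha$,*
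$$\operatorname{gen}(\mathcal H_2^L)\le C_*\,\frac{L^{1/4}\log^{3/4}(eL)}{\sqrt m}+\operatorname{conf}(\alpha),$$
*where $C_*$ does not depend on $L$, $m$, $\alpha$ or the distribution.*

*Proof.* By Proposition 6 and the monotonicity of $\mathcal N$, the integral in Proposition 1 is at most $M^C\sqrt{B\log(eL)}$. Insert the two bounds of Lemma 4. ∎

**Remark 2.** For fixed $\gamma$ and $C_{\rm in}$, Theorem 1 gives the rate $N\sqrt{L/m}$. The factor $\sqrt K$ in [1] comes from covering the matrices $\mathbf A\Phi$ in their ambient space rather than covering $\Phi$. In the setting of Theorem 2, the worst-case expected generalization error of both hypothesis classes, over distributions with $1+\|g\|_\infty/\delta\le\gamma$, is therefore
$$\Theta\Big(\min\Big\{1,\ N\sqrt{L/m}\Big\}\Big),$$
uniformly in $K$.

This answers the question raised at the end of [1]. For the $\ell_1$-norm, the factor $\sqrt L$ belongs to the model, and no bound of the form $\operatorname{poly}(N)\,L^{a}/\sqrt m$ with $a<1/2$ is possible. It was suggested in [1] that strong soft thresholding might restore a logarithmic bound. Since $\mu$ is arbitrary, no fixed ratio of the threshold to $\delta$ achieves this.

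For analytic regularizers, including the unregularized network with injective $\mathbf A$, the factor $\sqrt L$ comes from the proof. The two cases can be compared directly: replacing $\|z\|_1$ by $\sum_j\varphi(z_j)$ in (4.3) makes $M$ polynomial in $N$, and Theorem 3 then gives exactly the kind of bound that Theorem 2 rules out for the $\ell_1$-norm.

Some questions remain. We do not claim that the exponents $3/8$ and $1/4$ are optimal. The lower bound concerns worst-case data, the operator in (4.3), and a fixed initial vector. It does not cover spectral initialization, thresholds whose ratio to $\delta$ grows with $N$, or depths beyond $e^{c_0N}$.
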